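# Exact representation of large graphs as spectral Fréchet means of stochastic block models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Compare two graphs on $n$ vertices by the $\ell_2$ distance between their $c$ largest adjacency eigenvalues. The main theorem of Ferguson and Meyer states that a graph of density $n^{-2/3}\ll\rho_n\ll1$, with distinct nonnegative leading eigenvalues, lies within $o(1)$ of the sample Fréchet mean of a stochastic block model with $c$ communities. We prove that the distance can be made exactly zero. We assume nothing about the density, and $c$ may grow with $n$. For large $\lambda_1$, it suffices that $\lambda_1+\dots+\lambda_c\le(1-\delta)n$, that $\lambda_c\ge\max\{c,(1+\delta)\sqrt{\log\lambda_1/\log\log\lambda_1}\}$, and that the gaps between eigenvalues exceed a constant multiple of $\eta=\sqrt{c(\lambda_c/n+1/\lambda_c)}$. Without any gap the distance is $O(\eta)$. The leading constants in the first two conditions are optimal, and so is the order of $\eta$ for fixed $c\ge2$ and $\lambda_c\gg\sqrt n$. In particular, the original statement needs a lower bound on $\lambda_c$, and we find the sharp one.

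## 1. Introduction.

Most statistical procedures begin by averaging the data. When each observation is a graph, the usual substitute for the average is the Fréchet mean [9], a graph that minimizes the mean squared distance to the observations. If the distance compares leading eigenvalues, this is a minimization over $2^{\binom n2}$ graphs with little visible structure. Ferguson and Meyer [7] proposed to search instead among the Fréchet means of stochastic block models, which have few parameters.

This paper asks what is lost in that substitution. We show that under mild spectral conditions nothing is lost, and that these conditions cannot be relaxed.

The argument rests on two intermediate results: (1) with $c-1$ nearly complete communities and one large community, the leading eigenvalues can be concentrated near any admissible target; (2) a fixed point argument then removes the remaining bias exactly.

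## 2. State of the Art.

The closest result is Theorem 1 of [7]. We refer throughout to the arXiv version; see [8] for related work by the same authors. The theorem concerns a graph $G$ of density $n^{-2/3}\ll\rho_n\ll1$ whose $c$ largest eigenvalues are distinct and nonnegative. It asserts that for every $\epsilon>0$ and all large $n$, some block model with $c$ communities has a sample Fréchet mean whose distance to $G$ is almost surely less than $\epsilon$ in the limit of large samples.

The proof in [7] uses the limit theorems of Chakrabarty, Chakraborty and Hazra [4]. These hold for a fixed kernel, so they describe eigenvalues and gaps that are all of order $n\rho_n$. We borrow two ideas from [7]: the Fréchet mean is a projection of the mean spectrum, and each eigenvalue can be assigned its own community.

Later work on means of graphs has considered other distances. Meyer [14] reconstructs a weighted barycentre for a Laplacian spectral distance. Feng, Tang and Hu [16] describe the Fréchet means of Erdős–Rényi graphs under a Frobenius metric. We know of no exact representation theorem, and no lower bound, for the problem of [7].

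Several of our tools have precedents. Topological arguments that turn an approximate prescription of eigenvalues into an exact one go back to Hadeler [10] and Colin de Verdière [5]. Alon and Wei [17] approximate several prescribed eigenvalues by tuning separate components. Bounding the variance of the largest eigenvalue by the Efron–Stein inequality and a delocalization estimate is the method of Lugosi, Mendelson and Zhivotovskiy [13]. We need such a bound at lower densities than theirs. There, the eigenvalue can be governed by the neighbourhoods of vertices of large degree, as shown in [12] and much more precisely in [2, 11].

## 3. Main Contributions.

We strengthen Theorem 1 of [7] in four ways, keeping its $c$ communities.

1. The error $\epsilon$ becomes $0$, and we give a bound for every finite sample size.
2. The density condition disappears, and all constants are independent of $n$ and $c$. The eigenvalues may have very different orders of magnitude.
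3. Repeated eigenvalues are allowed, at the cost of an explicit error.
4. We prove matching lower bounds against all block models with $c$ communities. One of them is a counterexample to the theorem of [7] in the generality in which it is stated.

## 4. Notations.

Let $\mathcal G$ be the set of simple graphs on $\{1,\dots,n\}$, with $n\ge2$. We identify a graph with its adjacency matrix. The eigenvalues of a symmetric matrix are $\lambda_1\ge\lambda_2\ge\cdots$, and $\sigma_c=(\lambda_1,\dots,\lambda_c)$. We write $\|\cdot\|$ for the Euclidean and operator norms, and $J$ for the all-ones matrix. A vector is *ordered* if its entries are nonincreasing.

**Definition 1.** The truncated adjacency spectral pseudometric is $d_{A_c}(G,H)=\|\sigma_c(G)-\sigma_c(H)\|$.

### 4.1 Random Graphs

For a probability measure $\mu$ on $\mathcal G$, let $G_\mu$ have law $\mu$, and put $\bar\sigma(\mu)=\mathbb E\,\sigma_c(G_\mu)$. The Erdős–Rényi graph is denoted by $G(m,p)$.

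**Definition 2.** A *stochastic block model with $c$ communities* is given by a partition of the vertices into sets $V_1,\dots,V_c$ of sizes $m_1,\dots,m_c$, and by a symmetric matrix $(\pi_{ij})$ with entries in $[0,1]$. Distinct vertices $x\in V_i$ and $y\in V_j$ are joined with probability $\pi_{ij}$, independently over pairs.

Up to relabelling, these are the measures given by the canonical kernels of [7]. The models we construct have $m_i\ge2$ and $\pi_{ii}>0$. Our lower bounds also allow empty communities and $\pi_{ii}=0$.

## 5. The Fréchet mean and sample Fréchet mean

**Definition 3.** The set of Fréchet means of $\mu$ is
$$\mathcal F(\mu)=\operatorname*{argmin}_{H\in\mathcal G}\ \mathbb E\,d_{A_c}^2(H,G_\mu).$$
A sample Fréchet mean of a list of graphs is a Fréchet mean of its empirical measure.

Let $\mu_N$ be the empirical measure of $N$ independent draws from $\mu$, and let $G^*_{N,\mu}$ be any element of $\mathcal F(\mu_N)$. We do not assume uniqueness.

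**Lemma 1.** *Let $\mu$ be a probability measure on $\mathcal G$.*

*(a) $\mathcal F(\mu)$ is the set of graphs $H$ that minimize $\|\sigma_c(H)-\bar\sigma(\mu)\|$.*

*(b) If $G\in\mathcal G$ and $H\in\mathcal F(\mu)$, then $d_{A_c}(G,H)\le2\|\sigma_c(G)-\bar\sigma(\mu)\|$.*

*(c) Almost surely, $\mathcal F(\mu_N)\subset\mathcal F(\mu)$ for all large $N$.*

*Proof.* The objective in Definition 3 equals $\|\sigma_c(H)-\bar\sigma(\mu)\|^2$ plus a constant. This gives (a), which is observed in [7]. The triangle inequality gives (b). Finally, $\bar\sigma(\mu_N)\to\bar\sigma(\mu)$ almost surely. So the finitely many strict inequalities that exclude graphs from $\mathcal F(\mu)$ eventually hold for $\mu_N$. $\square$

## 6. Exact representation by the sample Fréchet mean.

We state the main theorem and its corollary first, followed by the supporting results and the lower bounds. For $x\ge16$ put
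$$\tau(x)=\sqrt{\log x/\log\log x}.$$

**Definition 4.** Let $0<\delta<1$. An ordered vector $\lambda\in\mathbb R^c$ with $\lambda_1\ge16$ is *$\delta$-admissible* if
$$\lambda_1+\dots+\lambda_c\le(1-\delta)n, \tag{A1}$$
$$\lambda_c\ge\max\{c,\ (1+\delta)\tau(\lambda_1)\}. \tag{A2}$$
For such a vector we set
$$\eta=\sqrt{c\Big(\frac{\lambda_c}{n}+\frac1{\lambda_c}\Big)}.$$

**Theorem 1 (Spectrally identical large graphs).** *For every $\delta\in(0,1)$ there is a constant $C$, depending only on $\delta$, with the following property. Let $G\in\mathcal G$, and suppose that $\lambda=\sigma_c(G)$ is $\delta$-admissible and $\lambda_1\ge C$.*

*(i) If $\lambda_i-\lambda_{i+1}\ge C\eta$ for all $i<c$, there is a stochastic block model $\mu$ with $c$ communities such that $G\in\mathcal F(\mu)$ and, almost surely,*
$$d_{A_c}(G,G^*_{N,\mu})=0\quad\text{for all large }N.$$
*Moreover, $\mathbb E\,d^2_{A_c}(G,G^*_{N,\mu})\le C^2\eta^2/N$ for every $N\ge1$.*

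*(ii) With no condition on the gaps, there is a stochastic block model $\mu$ with $c$ communities such that, almost surely,*
$$\limsup_{N\to\infty}d_{A_c}(G,G^*_{N,\mu})\le C\eta.$$
*Moreover, $\mathbb E\,d^2_{A_c}(G,G^*_{N,\mu})\le C^2\eta^2$ for every $N\ge1$.*

*Proof.* See Appendix B.

**Remark 1.** Fix $c$, and let the density satisfy only $1/n\ll\rho_n\ll1$. Then $\lambda_1\ge(n-1)\rho_n\to\infty$. Also $\sum_{i\le c}\lambda_i\le n\sqrt{c\rho_n}$, because the squares of all the eigenvalues sum to twice the number of edges. So (A1) is automatic, and (A2) implies $\eta\to0$. The only hypothesis needed for the conclusion of [7] is therefore (A2), and Theorem 4(a) shows that it cannot be omitted. If the eigenvalues and gaps are all of order $n\rho_n$, then (A2) is also automatic and the error is zero.

The same exactness holds for a data set, under conditions that can be checked on the data.

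**Corollary 1 (Exact recovery of the sample Fréchet mean).** *Let $G^{(1)},\dots,G^{(N)}\in\mathcal G$. Suppose that the vector $\lambda=\frac1N\sum_k\sigma_c(G^{(k)})$ satisfies the hypotheses on $\lambda$ in Theorem 1(i). Then there is a stochastic block model $\mu$ with $c$ communities such that $\mathcal F(\mu)$ is exactly the set of sample Fréchet means of the data. Almost surely, for all large $\tilde N$, the graph $G^*_{\tilde N,\mu}$ is itself a sample Fréchet mean of the data.*

Both statements come from the next theorem, in which $\lambda$ need not be the spectrum of a graph.

**Theorem 2 (Prescribed expected eigenvalues).** *For every $\delta\in(0,1)$ there is $C'=C'(\delta)$ with the following property. If $\lambda$ is $\delta$-admissible and $\lambda_1\ge C'$, then some stochastic block model $\mu$ with $c$ communities satisfies*
$$\mathbb E\|\sigma_c(G_\mu)-\lambda\|^2\le C'^2\eta^2.$$
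*If $\lambda_i-\lambda_{i+1}\ge2C'\eta$ for all $i<c$, then $\mu$ can be chosen to satisfy $\bar\sigma(\mu)=\lambda$ as well.*

*Proof.* See Appendix B.

When $\lambda_c$ is larger, the community sizes can be fixed in advance.

**Theorem 3 (Prescribed geometry).** *There is an absolute constant $C$ with the following property. Let $m_1,\dots,m_c$ be positive integers with sum $n$. Let $\lambda$ be ordered, with $\lambda_i\le m_i/2$ for all $i$ and*
$$\lambda_c\ge\max\{c,\ C(\sqrt{\lambda_1}+\log^4n)\}.$$
*Then the conclusions of Theorem 2, and of Theorem 1 if $\lambda=\sigma_c(G)$, hold with communities of sizes $m_1,\dots,m_c$. The constants are absolute, and $\eta$ is replaced throughout by $\eta'=(\sum_i\lambda_i/m_i)^{1/2}$.*

*Proof.* See Appendix C.

For the lower bounds, define
$$\operatorname{err}_c(G)=\inf_\mu\ \min_{H\in\mathcal F(\mu)}d_{A_c}(G,H),$$
where $\mu$ ranges over all stochastic block models with $c$ communities. By Lemma 1(c), every such model satisfies $\liminf_Nd_{A_c}(G,G^*_{N,\mu})\ge\operatorname{err}_c(G)$ almost surely.

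**Theorem 4 (Sharpness).** *Fix $c\ge2$ and let $n\to\infty$.*

*(a) There is $\epsilon_c>0$ with the following property. For every $\delta\in(0,1)$ there are graphs $G_n$ of density $\Theta(\log^{-2}n)$, with $\lambda_i-\lambda_{i+1}=\Theta(n/\log n)$ for $i<c$ and $\lambda_c=(1-\delta+o(1))\tau(\lambda_1)$, such that $\operatorname{err}_c(G_n)\ge\epsilon_c$ for large $n$.*

*(b) For every $\delta\in(0,1/7)$ there are graphs $G_n$ with $\lambda_1+\dots+\lambda_c=(1+\delta+o(1))n$ and $\lambda_c=\Theta(n)$ such that $\operatorname{err}_c(G_n)=\Theta(n)$.*

*(c) Let $L$ be an integer with $\sqrt n\ll L\le n/(4c)$. Let $G_n$ consist of $c$ disjoint copies of $K_{L+1}$ and isolated vertices. Then $\operatorname{err}_c(G_n)\ge\frac1{40}\sqrt{L/n}$ for large $n$. There are also graphs with $\sigma_c=(L,\dots,L)+O(1)$, with all $c-1$ gaps of order $\sqrt{L/n}$, for which $\operatorname{err}_c>0$.*

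*Proof.* See Appendix E.

**Remark 2.** Parts (a) and (b) show that the sign of $\delta$ cannot be reversed in (A2) or in (A1). In (c) we have $\eta\sim\sqrt{cL/n}$, so both the gap condition and the error in Theorem 1 have the right order. The graphs in (a) satisfy every stated hypothesis of Theorem 1 of [7] and violate its conclusion. For them, the kernel used in [7] degenerates as $n$ grows, and the results of [4] do not apply.

### 6.1 Summary of the construction

The model of Theorem 1 has no edges between communities. It is built in three steps.

1. For $i<c$, give community $i$ a bounded number of vertices more than $\lambda_i$. Put all other vertices in community $c$.
2. Choose the density of community $i$ so that its expected largest eigenvalue is $t_i$. Call the resulting model $\nu_t$.
3. For part (ii), take $t=\lambda$. For part (i), take a fixed point of $t\mapsto t+\lambda-\bar\sigma(\nu_t)$.

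The first step is what allows $\lambda_c$ to be so small. A large sparse community with top eigenvalue $\lambda_1$ creates further eigenvalues of order $\sqrt{\lambda_1}$. A nearly complete one creates none above $(1+o(1))\tau(\lambda_1)$.

## 7. Conclusion.

For admissible and slightly separated spectra, restricting the Fréchet mean problem to block models with $c$ communities causes no error. The conditions are sharp as uniform conditions, although particular graphs that violate them may still be representable. We have not determined the optimal error for repeated eigenvalues when $\lambda_c=O(\sqrt n)$. The exact parameters come from a fixed point theorem, and we make no claim about the cost of computing them.

# Appendix

Appendix A lists the known results that we use. Appendix B proves Theorems 1 and 2 and Corollary 1, and Appendix C proves Theorem 3. Appendix D proves an auxiliary variance estimate. Appendix E proves Theorem 4.

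## Appendix A. Classic Results

We use the inequalities of Weyl, Chernoff, Pinsker and Efron–Stein, Cauchy interlacing, and Brouwer's theorem in their standard forms. Sorting two vectors does not increase their distance. A binomial variable of mean at most $d$ is at least $j$ with probability at most $(ed/j)^j$.

**Theorem A (Krivelevich and Sudakov [12, Theorem 1.1 and Corollary 1.2]).** *Let $p=p(m)$ and let $\Delta$ be the maximum degree of $G(m,p)$. With probability tending to one, $\lambda_1=(1+o(1))\max\{\sqrt\Delta,mp\}$, where the $o(1)$ tends to zero as this maximum tends to infinity. For fixed $b>0$, with probability tending to one, $\lambda_1(G(m,b/m))=(1+o(1))\tau(m)$.*

**Theorem B (Alon, Krivelevich and Vu [1]).** *Let $W$ be symmetric, with independent entries in $[-1,1]$ on and above the diagonal. If $a$ is a median of $\lambda_1(W)$, then $\mathbb P(|\lambda_1(W)-a|>s)\le4e^{-s^2/32}$.*

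Integrating this bound gives, for $b\ge0$,
$$\mathbb E(\lambda_1(W)-a-b)_+^2\le128\,e^{-b^2/32}. \tag{1}$$

**Theorem C (Bandeira and van Handel [3, Corollary 3.6], after symmetrization).** *Let $A$ be a random graph on at most $n$ vertices, with independent edges and expected degrees at most $d$. Then $\mathbb E\|A-\mathbb EA\|=O(\sqrt d+\sqrt{\log n})$, with an absolute constant.*

**Theorem D (Lugosi, Mendelson and Zhivotovskiy [13, Theorem 2]).** *There is an absolute constant $\kappa$ such that $\operatorname{Var}\lambda_1(G(m,p))\le\kappa p$ whenever $mp\ge\kappa\log^3m$.*

## Appendix B. Proof of Theorems 1 and 2

The proof has four steps.

1. We bound the error of a model with disconnected communities in terms of the individual communities.
2. We show that a uniform bound on this error allows the bias to be removed.
3. We choose the community sizes and prove the uniform bound.
4. We pass from expected eigenvalues to Fréchet means.

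**Step 1: Disconnected communities**

For $m\ge2$, the function $p\mapsto\mathbb E\lambda_1(G(m,p))$ is a nondecreasing polynomial that goes from $0$ to $m-1$. It is therefore a homeomorphism from $[0,1]$ onto $[0,m-1]$.

Fix sizes $m_i\ge2$ with sum $n$, and let $t\in\mathcal T=\prod_i(0,m_i-1]$. Let $A_i=G(m_i,p_i)$ be independent, with $p_i$ determined by $\mathbb E\lambda_1(A_i)=t_i$. Let $\nu_t$ be the law of their disjoint union. The map $t\mapsto\bar\sigma(\nu_t)$ is continuous. Put $X_i=\lambda_1(A_i)$, $Y_i=\lambda_2(A_i)$ and
$$\mathcal E(t)=\sum_{i=1}^c\operatorname{Var}X_i+c\sum_{i=1}^c\mathbb E(Y_i-t_c)_+^2.$$

**Lemma 2.** *If $t\in\mathcal T$ is ordered, then $\mathbb E\|\sigma_c(G_{\nu_t})-t\|^2\le\mathcal E(t)$.*

*Proof.* Let $X^\downarrow$ be the ordered rearrangement of $X=(X_i)$, and let $Y=\max_iY_i$. Then $X_j^\downarrow\le\lambda_j(G_{\nu_t})\le\max\{X_j^\downarrow,Y\}$. Since $t_j\ge t_c$, it follows that
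$$(\lambda_j(G_{\nu_t})-t_j)^2\le(X_j^\downarrow-t_j)^2+(Y-t_c)_+^2.$$
Sum over $j$, use $\|X^\downarrow-t\|\le\|X-t\|$, and take expectations. $\square$

**Step 2: Removing the bias**

**Lemma 3.** *Let $\lambda$ be ordered. Suppose that the closed ball $\mathcal B$ of centre $\lambda$ and radius $r$ lies in $\mathcal T$, and that $\mathcal E(t)\le r^2$ for every ordered $t\in\mathcal B$. Then some $\mu=\nu_t$ satisfies $\mathbb E\|\sigma_c(G_\mu)-\lambda\|^2\le r^2$. If all gaps of $\lambda$ are at least $2r$, we may also require $\bar\sigma(\mu)=\lambda$.*

*Proof.* For the first claim take $t=\lambda$. Under the gap condition, every $t\in\mathcal B$ is ordered, so $\|\bar\sigma(\nu_t)-t\|\le r$ by Lemma 2. Hence $t\mapsto\lambda+t-\bar\sigma(\nu_t)$ maps $\mathcal B$ continuously into itself. Brouwer's theorem gives a fixed point $t$, at which $\bar\sigma(\nu_t)=\lambda$. The mean minimizes the mean square deviation, so
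$$\mathbb E\|\sigma_c(G_{\nu_t})-\lambda\|^2\le\mathbb E\|\sigma_c(G_{\nu_t})-t\|^2\le r^2.\qquad\square$$

**Step 3: Choosing the communities**

We need the following estimate, proved in Appendix D.

**Lemma 4.** *There is an absolute constant $C_0$ such that, for all $m\ge2$ and $p\in(0,1]$, the variable $X=\lambda_1(G(m,p))$ satisfies*
$$\operatorname{Var}X\le2(1-p),\qquad\operatorname{Var}X\le C_0\Big(p+\frac1{\mathbb EX}\Big).$$

Let $\lambda$ be $\delta$-admissible, and put
$$K=\lceil\max\{36,\ 8C_0/\delta\}\rceil,\qquad r=\sqrt{18K}\,\eta.$$
We have $c\lambda_c\le n$ and $c\le\lambda_c$, so $\eta^2\le2$ and $r\le K$. Since $\lambda_c\ge\tau(\lambda_1)$, taking $C'$ large makes $\lambda_c$ as large as we wish in terms of $\delta$. We do so without further comment.

Set
$$m_i=\lceil\lambda_i\rceil+K+1\quad(i<c),\qquad m_c=n-\sum_{i<c}m_i.$$
We have $c(K+2)\le(K+2)n/\lambda_c\le\delta n/2$. Hence (A1) gives $m_c\ge\lambda_c+K+2+\delta n/2$. It follows that $\mathcal B\subset\mathcal T$. Fix an ordered $t\in\mathcal B$. We bound three contributions to $\mathcal E(t)$.

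*The last community.* The largest eigenvalue is at least the average degree, so $p_c\le t_c/(m_c-1)\le4\lambda_c/(\delta n)$. Since $Y_c\le X_c$, the terms with $i=c$ contribute at most
$$(1+c)\operatorname{Var}X_c\le2cC_0\Big(\frac{4\lambda_c}{\delta n}+\frac2{\lambda_c}\Big)\le K\eta^2.$$

*The largest eigenvalues of the other communities.* Let $i<c$. We have $t_i^2\le\mathbb E\operatorname{tr}A_i^2\le m_i^2p_i$ and $m_i-t_i\le4K$. Therefore
$$1-p_i\le1-(t_i/m_i)^2\le8K/m_i.$$
By Lemma 4, $\sum_{i<c}\operatorname{Var}X_i\le16Kc/\lambda_c\le16K\eta^2$.

*Their second eigenvalues.* For $i<c$ write $A_i=J-I-\bar A_i$, where $\bar A_i$ is the complement of $A_i$. Weyl's inequality gives $Y_i\le\|\bar A_i\|=\lambda_1(\bar A_i)$. This is stochastically dominated by $\lambda_1(G(m_i,8K/m_i))$. By Theorem A and (A2), a median of the latter is at most
$$(1+\delta/4)\tau(m_i)\le(1+\delta/3)\tau(\lambda_1)\le(1-\delta/3)\lambda_c\le t_c-\delta\lambda_c/4.$$
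By (1),
$$\mathbb E(Y_i-t_c)_+^2\le128\,e^{-\delta^2\lambda_c^2/512}\le\lambda_c^{-2}.$$
These terms contribute at most $c^2/\lambda_c^2\le c/\lambda_c\le\eta^2$.

Altogether $\mathcal E(t)\le18K\eta^2=r^2$. Lemma 3 now proves Theorem 2. $\square$

**Step 4: From expected eigenvalues to Fréchet means**

Let $\lambda=\sigma_c(G)$, take $\mu$ from Theorem 2, and put $C=2C'$. Lemma 1(b), applied to $\mu_N$, gives
$$d_{A_c}(G,G^*_{N,\mu})\le2\|\bar\sigma(\mu_N)-\lambda\|.$$
The norm on the right has mean square at most $C'^2\eta^2$ by convexity. It converges almost surely to $\|\bar\sigma(\mu)-\lambda\|\le C'\eta$. This proves (ii).

Under the gap condition we have $\bar\sigma(\mu)=\lambda$, so the mean square is at most $C'^2\eta^2/N$. By Lemma 1(a), $\mathcal F(\mu)=\{H:\sigma_c(H)=\lambda\}$. Lemma 1(c) completes the proof of (i).

In Corollary 1, the model given by Theorem 2 and the empirical measure of the data have the same mean spectrum. Lemma 1(a) and (c) give the result. $\square$

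## Appendix C. Proof of Theorem 3

We apply Lemma 3 with the given sizes and $r=\sqrt{2\kappa+1}\,\eta'$. The hypotheses imply $\lambda_c\ge C^2$ and $\eta'^2\le c/2\le\lambda_c/2$. For large $C$ we thus have $r\le\lambda_c/2$. Every $t\in\mathcal B$ then satisfies $\lambda_i/2\le t_i\le3\lambda_i/2\le m_i-1$, so $\mathcal B\subset\mathcal T$.

Since $(m_i-1)p_i\le t_i$, we have $m_ip_i\le2\lambda_i$. Put $W_i=A_i-\mathbb EA_i$. Theorem C gives $\mathbb E\|W_i\|\le\lambda_c/8$ when $C$ is large. Hence $m_ip_i\ge t_i-\lambda_c/8\ge\kappa\log^3m_i$, and Theorem D gives $\sum_i\operatorname{Var}X_i\le2\kappa\eta'^2$.

As $\lambda_2(\mathbb EA_i)\le0$, we have $Y_i\le\lambda_1(W_i)$. By Markov's inequality, $\lambda_1(W_i)$ has a median at most $\lambda_c/4$. So (1) gives $\mathbb E(Y_i-t_c)_+^2\le128e^{-\lambda_c^2/512}\le n^{-3}$. Thus $\mathcal E(t)\le2\kappa\eta'^2+1/n\le r^2$. Lemma 3 and Step 4 finish the proof. $\square$

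## Appendix D. Proof of Lemma 4

Let $A=G(m,p)$, $d=mp$, $X=\lambda_1(A)$ and $t=\mathbb EX$. Let $v$ be a nonnegative unit eigenvector for $X$. Balls in $A$ are regarded as induced subgraphs.

**Step 1: A local criterion**

Let $a\ge0$. Deleting an edge $xy$ decreases $\max\{X,a\}$ by an amount between $0$ and $2v_xv_y\mathbf 1_{X>a}$. The Efron–Stein inequality therefore gives
$$\operatorname{Var}\max\{X,a\}\le(1-p)\,\mathbb E\Big[\mathbf 1_{X>a}\sum_{xy\in E(A)}4v_x^2v_y^2\Big]\le2(1-p)\,\mathbb E\big[\mathbf 1_{X>a}\min\{1,X\|v\|_\infty^2\}\big].$$
Here we used $\sum_{x<y}2v_x^2v_y^2\le1$ and $\sum_{xy\in E(A)}2v_xv_y=X$. Taking $a=0$ proves the first bound of the lemma.

Suppose that on an event $\Omega$ every ball of radius $r$ has largest eigenvalue at most $z$. Put $a=(1+\epsilon)z$, and let $T_r$ be the Chebyshev polynomial of degree $r$. The vector $T_r(A/z)e_x$ does not change if $A$ is replaced by the ball around $x$. So on $\Omega$ it has norm at most $1$. Its inner product with $v$ is $T_r(X/z)v_x$, and $T_r(X/z)\ge\frac12(1+\sqrt\epsilon)^r$ when $X>a$. Hence $\|v\|_\infty\le2(1+\sqrt\epsilon)^{-r}$ on $\Omega\cap\{X>a\}$.

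Writing $X=\max\{X,a\}-(a-X)_+$, we obtain
$$\operatorname{Var}X\le4\,\mathbb P(\Omega^c)+16t(1+\sqrt\epsilon)^{-2r}+2\,\mathbb E(a-X)_+^2. \tag{2}$$

**Step 2: Reductions**

If the second bound fails, there is a sequence $(m,p)$ along which $\operatorname{Var}X/(p+1/t)\to\infty$. Since $\operatorname{Var}X\le2$, both $t$ and $m$ tend to infinity. By Theorem D, eventually $d\le\log^4m$. We reach a contradiction by proving $\operatorname{Var}X=O(1/t)$ along a subsequence.

Let $q_j$ be the probability that a given vertex has degree at least $j$. Binomial tails satisfy
$$q_{i+j}\le q_iq_j,\qquad q_{j+1}\le\frac{d}{j+1}\,q_j. \tag{3}$$
Let $k$ be the largest integer with $mq_k\ge1$. Then $\mathbb P(\Delta\ge2k+2)\le mq_{k+1}^2\le1/m$. So $t\le\mathbb E\Delta\le2k+2$, and $k\to\infty$.

Put $r=\lfloor(\log m)^{3/4}\rfloor$. With probability $1-m^{-1+o(1)}$ the following holds.

**(E0)** Every ball of radius $r$ is a tree with at most one additional edge.

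Indeed, suppose that a ball has two edges outside a breadth-first tree from its centre. These edges and the tree paths from their ends to the centre form a connected graph with $s\le4r+1$ vertices and $s+1$ edges. For each $s$, the expected number of such subgraphs is at most $\binom ms s^{s+2}p^{s+1}\le s^2e^sd^{s+1}/m\le m^{-1+o(1)}$.

Suppose first that $d>20\sqrt k$ along a subsequence. Let $\Omega$ be the event that (E0) holds and $\Delta\le3k$. On $\Omega$, each ball can be oriented with all outdegrees at most $1$. Its adjacency matrix is then $B+B^T$ with $\|B\|\le\sqrt\Delta$, so its norm is at most $2\sqrt{3k}\le d/5$.

Apply (2) with $z=d/5$ and $\epsilon=1$. Chebyshev's inequality for the average degree gives $\mathbb P(X<2d/5)=O(1/m)$. Since $t\le d^2\le\log^8m$, all three terms in (2) are $O(1/t)$.

We may now assume $d\le20\sqrt k$. Put $y=k/d\ge\sqrt k/20$ and $\ell=\log y$. We have $1/m\le q_k\le(e/y)^k$ and $1/m>q_{k+1}\ge(2y)^{-k-1}e^{-2d}$. Therefore
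$$\log m=(1+o(1))k\ell. \tag{4}$$
In particular, $k\le\log m$ eventually.

**Step 3: Neighbourhoods**

Let $\Gamma(x)$ be the set of neighbours of $x$. For $w\in\Gamma(x)$, let $f_x(w)$ count the neighbours of $w$ outside $\Gamma(x)\cup\{x\}$. Put $F_x=\sum_{w\in\Gamma(x)}f_x(w)$. Given $\Gamma(x)$, the $f_x(w)$ are independent binomial variables of mean at most $d$.

We claim that, for an absolute constant $C_1$, the following hold together with probability $1-O(1/k)$.

- **(E1)** $\Delta\le k+2$.
- **(E2)** No two distinct vertices at distance at most $2r$ both have degree greater than $0.6k$.
- **(E3)** $\deg x+F_x/k\le k+d+5$ for all $x$.
- **(E4)** $\sum_{w\in\Gamma(x)}f_x(w)^2\le C_1k^2$ for all $x$.

By (3), (E1) fails with probability at most $mq_{k+3}\le y^{-2}=O(1/k)$.

For (E2), put $j=\lceil0.6k\rceil-2$. Each end of an offending path has $j$ edges other than its path edge and the possible edge to the other end. By a union bound over paths and (4), the failure probability is at most
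$$\sum_{s=1}^{2r}md^s(ed/j)^{2j}\le m^{-0.2+o(1)}.$$

For (E3), let $b_j=\mathbb P(\deg x=j)$. We have $b_{k+1},b_{k+2}\le1/m$, and $b_j/b_{j+1}\le2y$ for $j\le k$. Hence $b_j\le(2y)^{k+2-j}/m$ for $j\le k+2$.

Put $\theta=2\log(2y)/k$. Then $d\theta e^\theta=2y^{-1}(2y)^{2/k}\log(2y)\le1$ eventually, so $d(e^\theta-1)\le\theta(d+1)$. For $j\le k+2$ it follows that
$$\mathbb E[e^{\theta F_x}\mid\deg x=j]\le e^{\theta j(d+1)}\le e^{\theta k(d+2)}.$$
Given $\deg x=j$, the inequality in (E3) thus fails with probability at most $(2y)^{-2(k+3-j)}$. Summing over $x$ and over $j\le k+2$ gives at most $\sum_{i\ge0}(2y)^{-i-2}=O(1/k)$.

For (E4), note that $j\mapsto j^{-1}\log(j/(ed))$ decreases on $[e^3d,2k]$ and is at least $\ell/(4k)$ at $2k$. On this interval we therefore have
$$(ed/j)^je^{\ell j^2/(8k)}\le(ed/j)^{j/2}\le e^{-j}.$$
So a binomial variable $f$ of mean at most $d$ satisfies
$$\mathbb E\exp\Big(\frac{\ell}{8k}f^2\mathbf 1_{f\le2k}\Big)\le\exp\Big(\frac{\ell e^6d^2}{8k}\Big)+1=e^{O(\ell)}.$$
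By independence and Markov's inequality, the probability that (E1) holds and (E4) fails at $x$ is at most $\exp(O(k\ell)-C_1k\ell/8)$. By (4), this is at most $m^{-2}$ if $C_1$ is large. The claim follows.

**Step 4: The largest eigenvalue of a ball**

Let $\Omega$ be the event that (E0)–(E4) hold. We show that on $\Omega$ every ball of radius $r$ has largest eigenvalue at most $z$, where
$$z^2=k+d+C_2k^{1/4}$$
and $C_2$ is a large absolute constant. Eventually $\sqrt k\le z\le2\sqrt k$, so the implied constants below do not depend on $C_2$.

Fix a ball, and let $o$ be a vertex of it whose degree in $A$ is largest. Take a breadth-first spanning tree of the ball rooted at $o$. At most one edge lies outside this tree, and it does not meet $o$. Let $\chi_w=1$ if $w$ is an end of that edge, and $\chi_w=0$ otherwise.

Let $n_w$ and $g_w$ be the numbers of children and grandchildren of $w$. Write $w'\prec w$ when $w'$ is a child of $w$. By (E2), $n_w\le0.6k$ for $w\ne o$. If $w'\prec w$, then $n_{w'}\le f_w(w')$. So (E4) and the Cauchy–Schwarz inequality give
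$$\sum_{w'\prec w}n_{w'}^2\le C_1k^2,\qquad g_w\le k\sqrt{C_1n_w}. \tag{5}$$

For $w\ne o$, define from the leaves upward
$$u_w=\frac1{z^2}\Big(z\chi_w+\sum_{w'\prec w}h_{w'}\Big),\qquad h_w=\frac1{1-u_w}.$$
We show by induction that $0\le u_w\le2/3$, which implies $1\le h_w\le1+3u_w\le3$. Assume this for all descendants of $w$. Then $ku_{w'}\le3n_{w'}+z\chi_{w'}$ for each child $w'$, and likewise for $w$ itself. Hence
$$ku_w\le n_w+z\chi_w+\frac{9g_w+6z}{k}. \tag{6}$$
By (5), the right side is at most $0.6k+O(\sqrt k)$. This completes the induction.

Now sum over the children $w$ of $o$. By (5) and Hölder's inequality, $\sum\sqrt{n_w}=O(k^{5/4})$. So (5) and (6) give $\sum u_w\le F_o/k+O(k^{1/4})$. Also $\sum u_w^2\le k^{-2}\sum(3n_w+z\chi_w)^2=O(1)$. Since $h_w\le1+u_w+3u_w^2$, (E3) yields
$$\sum_{w\prec o}h_w\le\deg o+F_o/k+O(k^{1/4})\le z^2$$
when $C_2$ is large.

Let $\xi$ be a real vector on the ball. On a tree edge $w\prec x$, use
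$$2\xi_x\xi_w\le(h_w/z)\xi_x^2+(z/h_w)\xi_w^2.$$
On the additional edge, use $2\xi_x\xi_w\le\xi_x^2+\xi_w^2$. After summation, the coefficient of $\xi_w^2$ is $z(1-u_w)+zu_w=z$ for $w\ne o$, and at most $z$ for $w=o$. This proves the bound on the ball.

**Step 5: A matching lower bound**

Fix a set $S$ of $\lceil m/(4k)\rceil$ vertices, and put $j=k-6$. By (3), $q_j\ge(y/2)^6/m$. A uniformly random set of $j$ vertices other than a given $x\in S$ avoids $S$ with probability at least $1/2$. So each $x\in S$ has at least $j$ neighbours outside $S$ with probability at least $q_j/2$. These events are independent, and $|S|q_j/2\ge k$ eventually.

Expose the edges between $S$ and its complement. With probability at least $1-e^{-k}$, we find $x\in S$ and a set $T$ of $j$ neighbours of $x$ outside $S$. The number $Z$ of edges from $T$ to vertices outside $S\cup T$ is conditionally binomial, with mean between $jd-d$ and $jd$. By Chernoff's inequality, $Z\ge jd-2j$ except with probability $e^{-j/(2d)}$. Thus, with probability $1-O(k^{-2})$,
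$$X^2\ge\frac{\|A\mathbf 1_T\|^2}{j}\ge\frac{j^2+Z}{j}\ge k+d-8.$$

Apply (2) with $\epsilon=1/k$. Since $a-\sqrt{k+d-8}=O(k^{-1/4})$ and $a^2=O(k)$, we get $\mathbb E(a-X)_+^2=O(k^{-1/2})$. Since $r/\sqrt k\ge k^{1/4}/2$ and $t\le2k+2$, the middle term of (2) is $O(1/k)$. Hence $\operatorname{Var}X=O(k^{-1/2})$.

Finally, $k-6\le\Delta\le k+2$ with probability tending to one. Theorem A then gives $X\le21\sqrt k$ with probability tending to one. As $\operatorname{Var}X\le2$, this implies $t=O(\sqrt k)$. Therefore $\operatorname{Var}X=O(1/t)$, which is the required contradiction. $\square$

## Appendix E. Proof of Theorem 4

Here $c\ge2$ is fixed, and implied constants may depend on it.

**Preliminaries**

A Fréchet mean is a projection, so it could be close to $G$ even when the mean spectrum is not. The next two lemmas exclude this.

**Lemma 5.** *Let $t\in\mathbb R^c$ be ordered, with $t_c\ge8$ and $\sum_i(t_i+2)\le n$. There is $H\in\mathcal G$ with $\Theta(t_1^2)$ edges and $\|\sigma_c(H)-t\|\le4\sqrt c/t_c$.*

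*Proof.* Put $m=\lceil t_i\rceil+1$, and delete the edges of a Hamilton cycle from $K_m$ one at a time. The largest eigenvalue goes from $m-1$ to $m-3$. At each stage its unit eigenvector has entries at most $\sqrt{m-1}/(m-3)$. So each deletion lowers the eigenvalue by at most $2(m-1)/(m-3)^2\le4/t_i$, and at some stage it is within $4/t_i$ of $t_i$. By Weyl's inequality, the second eigenvalue is always at most $1$. Take the disjoint union of these $c$ graphs and add isolated vertices. $\square$

**Lemma 6.** *Let $\lambda=\sigma_c(G)$ satisfy $\lambda_c\ge16\sqrt c$ and $\sum_i(\lambda_i+4)\le n$. If $H\in\mathcal F(\mu)$ and $d_{A_c}(G,H)\le1$, then*
$$\|\bar\sigma(\mu)-\lambda\|\le d_{A_c}(G,H)+8\sqrt c/\lambda_c.$$

*Proof.* Let $b=\|\bar\sigma(\mu)-\sigma_c(H)\|$. Move from $\sigma_c(H)$ toward $\bar\sigma(\mu)$ by the distance $\min\{b,1\}$. The point reached is ordered and lies within $2$ of $\lambda$. By Lemma 5, it is within $8\sqrt c/\lambda_c\le1/2$ of the truncated spectrum of some graph. The minimality of $H$ gives $b\le b-\min\{b,1\}+8\sqrt c/\lambda_c$. Hence $b\le8\sqrt c/\lambda_c$. $\square$

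For a block model $\mu$, write $A=G_\mu$. Let $P$ be the $n\times n$ matrix equal to $\pi_{ij}$ on $V_i\times V_j$, including the diagonal. Let $U$ be the span of the vectors $u_i=\mathbf 1_{V_i}/\sqrt{m_i}$ over the nonempty communities. Then $P$ vanishes on $U^\perp$. It has the same nonzero eigenvalues as the $c\times c$ matrix
$$M=(\pi_{ij}\sqrt{m_im_j}).$$
Theorem C and Weyl's inequality give
$$\mathbb E\|A-P\|=O(\sqrt n),\qquad\mathbb E\|\sigma_c(A)-\sigma_c(P)\|=O(\sqrt n). \tag{7}$$

**Proof of (a)**

We show that a model with so small a value of $\mathbb E\lambda_c$ must be almost deterministic. There are too few deterministic models to approximate every target.

*Step 1: The target.* Put $L=n/\log n$. Consider the block models in which every $\pi_{ij}$ is $0$ or $1$ and $1\le m_i\le2cL$ for $i<c$. Each is a single graph $R$. The set $\Sigma$ of the vectors $\sigma_{c-1}(R)$ has at most $2^{c^2}(2cL)^{c-1}$ elements.

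Choose $\epsilon_c\in(0,1)$ with $2^{c^2}(16c\epsilon_c)^{c-1}<1$. By comparing volumes, the box $\prod_{i<c}[(c-i)L,(c-i+\frac12)L]$ contains a point $(t_1,\dots,t_{c-1})$ at distance at least $2\epsilon_c$ from $\Sigma$. Put $t_c=(1-\delta)\tau(n)$. Lemma 5 gives $G_n$ with $\sigma_c(G_n)=t+o(1)$. Its density and eigenvalues are as stated.

Suppose that $\operatorname{err}_c(G_n)<\epsilon_c$ along a subsequence. By Lemma 6, there are block models with
$$\|\bar\sigma(\mu)-t\|\le\epsilon_c+o(1). \tag{8}$$
By (7), $\lambda_1(M)\le cL$ and $\lambda_{c-1}(M)\ge L/2$ for large $n$. Call $V_i$ *large* if $m_i\ge n/\log^3n$. Put $\theta_{ij}=\min\{\pi_{ij},1-\pi_{ij}\}$.

*Step 2: We have $\theta_{ij}m_j=o(1)$ whenever $V_i$ and $V_j$ are large.* Otherwise, along a subsequence, $\theta=\theta_{ij}$ satisfies $\theta m_j\ge5c\beta$ for some fixed $\beta>0$. The case $i=j$ is allowed. Choose pairwise disjoint sets $S_1,\dots,S_{2c}\subset V_i$ of size $\lfloor m_i/(4c)\rfloor$ and $T_1,\dots,T_{2c}\subset V_j$ of size $\lfloor m_j/(4c)\rfloor$.

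Let $W=A-\mathbb EA$, and expose its entries on the sets $S_a\times T_a$. Each has modulus $1-\theta$ with probability $\theta$, and modulus $\theta$ otherwise. Let $w_a$ be a row of largest norm in the block $S_a\times T_a$, and let $x_a$ be its index. We claim that, with probability tending to one,
$$\min_a\|w_a\|\ge(\sqrt{1-\delta}-o(1))\,\tau(n). \tag{9}$$

If $\theta\ge1/\log n$, this follows from $\|w_a\|\ge\theta\sqrt{|T_a|}$. Otherwise put $k=\lfloor(1-\delta)\tau(n)^2\rfloor$. Since $\theta|T_a|\ge\beta$, a given row has at least $k$ entries of modulus $1-\theta$ with probability at least
$$(\beta/k)^ke^{-2\beta}=n^{-1+\delta+o(1)}.$$
Each block has $n^{1-o(1)}$ independent rows, so (9) follows.

Regard $w_a$ as a vector supported on $T_a$. The vectors $\xi_a=(e_{x_a}+w_a/\|w_a\|)/\sqrt2$ are orthonormal. In this basis, the exposed entries contribute $\operatorname{diag}(\|w_a\|)$ to the compression of $W$. The other entries are centred and independent of the $\xi_a$. Their contribution to each $\xi_a^TW\xi_b$ has variance at most $1$. By interlacing and Weyl's inequality,
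$$\mathbb E\lambda_{2c}(W)\ge\mathbb E\min_a\|w_a\|-2c.$$

Now $P$ has rank at most $c$, and $\|P-\mathbb EA\|\le1$. Hence $\lambda_c(A)\ge\lambda_{2c}(W)-1$. So $\mathbb E\lambda_c(A)\ge(\sqrt{1-\delta}-o(1))\tau(n)$. This contradicts (8), because $\sqrt{1-\delta}>1-\delta$.

*Step 3: Every community is large.* Let $V_h$ be a largest community. We have $M_{hh}\le\lambda_1(M)\le cL$ and $m_h\ge n/c$, so $\pi_{hh}<1/2$. Step 2 gives $M_{hh}=o(1)$.

Suppose that $V_i$ is not large. Replacing row and column $i$ of $M$ by zero changes $M$ in norm by at most $2\sqrt{m_in}=o(L)$. So all $c-1$ eigenvalues of the remaining principal submatrix are at least $L/3$. This forces $M_{hh}\ge L/3$, a contradiction.

*Step 4: Rounding.* Round each $\pi_{ij}$ to a nearest integer. Let $R$ be the resulting graph and $M^0$ the corresponding $c\times c$ matrix. By Steps 2 and 3, $\|M-M^0\|=o(1)$.

Suppose that two communities have more than $2cL$ vertices. The entries of $M^0$ are at most $cL+o(1)$, so the corresponding $2\times2$ principal submatrix is zero. Interlacing then gives $\lambda_{c-1}(M^0)\le0$, which is false. Hence $\sigma_{c-1}(R)\in\Sigma$.

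The matrix $R$ preserves $U$ and is negative semidefinite on $U^\perp$. Its restriction $R_U$ is within $1$ of $M^0$ in norm. So $\lambda_i(R)=\lambda_i(R_U)\ge L/3$ for $i<c$.

Let $D=A-R$, and let $D_U$ be its compression to $U$. The entries of $D$ have constant sign on each block. Therefore
$$\mathbb E\|D_U\|\le\sum_{i,j}\theta_{ij}\sqrt{m_im_j}=o(1).$$
The number of nonzero entries in a row of $D$ is a sum of independent indicators of total mean at most $1$. It is at least $s$ with probability at most $1/s!$. Hence $\mathbb E\|D\|^2=O(\log^2n)$.

Let $\xi=\xi'+\xi''$ with $\xi'\in U$ and $\xi''\perp U$. We use
$$2\|D\|\|\xi'\|\|\xi''\|\le\frac{\|D\|^2}{\sqrt n}\|\xi'\|^2+\sqrt n\|\xi''\|^2,\qquad\|D\|\le\frac{\|D\|^2}{\sqrt n}+\sqrt n.$$
These give
$$\xi^TA\xi\le\xi'^TR_U\xi'+2\sqrt n\,\|\xi''\|^2+\Big(\|D_U\|+\frac{\|D\|^2}{\sqrt n}\Big)\|\xi\|^2.$$
Since $L/3>2\sqrt n$, this inequality and interlacing yield, for $i<c$,
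$$-\|D_U\|\le\lambda_i(A)-\lambda_i(R)\le\|D_U\|+\|D\|^2/\sqrt n.$$
Thus $\mathbb E\sigma_{c-1}(A)$ is within $o(1)$ of $\Sigma$. This contradicts (8) and the choice of $t$. $\square$

**Proof of (b)**

We use the example of Ebrahimi, Mohar, Nikiforov and Ahmady [6]. Two cliques of order $5s$ that share $3s$ vertices form a graph on $7s$ vertices. Its positive eigenvalues are $6s-1$ and $2s-1$, as one sees from the quotient matrix on the three parts.

Fix a small $\gamma>0$ with $7(1+\delta)+(c-2)\gamma<8$, and take $s=\lfloor(1+\delta-(c-2)\gamma)n/8\rfloor$. Add $c-2$ disjoint cliques of order $\lfloor\gamma n\rfloor$, and isolated vertices. The resulting graph $G_n$ has $\sum_{i\le c}\lambda_i=(1+\delta)n+O(1)$ and $\lambda_c\ge\gamma n-2$.

For any block model, (7) shows that some graph has truncated spectrum within $O(\sqrt n)$ of $\bar\sigma(\mu)$. So every $H\in\mathcal F(\mu)$ has $\sigma_c(H)=\sigma_c(P)+O(\sqrt n)$. Either $\lambda_c(P)\le0$, or $\sum_{i\le c}\lambda_i(P)=\operatorname{tr}M\le n$. In both cases,
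$$d_{A_c}(G_n,H)\ge\min\{\gamma,\delta/\sqrt c\}\,n-O(\sqrt n).$$
The upper bound $O(n)$ is trivial. $\square$

**Proof of (c)**

Here $\sigma_c(G_n)=(L,\dots,L)$. Let $\mu$ be a block model and $H\in\mathcal F(\mu)$. We may assume $d_{A_c}(G_n,H)\le1$. Put $g(A)=\lambda_1(A)-\lambda_c(A)$. Lemma 6 gives $\bar\sigma(\mu)=(L,\dots,L)+O(1)$ and
$$\mathbb E\,g(A)\le\sqrt2\,d_{A_c}(G_n,H)+O(1/L). \tag{10}$$
We bound $\mathbb E\,g(A)$ from below by comparing $\mu$ with a nearby model.

By (7), $\|M-LI\|=O(\sqrt n)=o(L)$. In particular, no community is empty. Let $V_1$ be a largest community, and write $m=m_1$ and $p=\pi_{11}$. Then $p=(1+o(1))L/m\le1/3$.

Put $h=\sqrt p/m$. Form $A'=A+B$ by adding each missing edge inside $V_1$ independently with probability $h/(1-p)$. Then $A'$ follows the same model with $p+h$ in place of $p$. Its relative entropy with respect to $\mu$ is at most
$$\binom m2\frac{h^2}{p(1-p)}\le\frac34.$$
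By Pinsker's inequality, the two laws are at total variation distance less than $0.62$.

Let $\Pi$ be the projection onto $U$. By (7), with probability tending to one, $\|A-L\Pi\|=o(L)$. In that case $\|(A-LI)u_1\|=o(L)$, and all eigenvalues after the $c$-th are $o(L)$ in modulus. So $u_1$ is within $o(1)$ of a unit vector in the span of the first $c$ eigenvectors. Taking absolute values of its entries gives a nonnegative unit vector $\xi$, determined by $A$, with
$$\|\xi-u_1\|=o(1),\qquad\xi^TA\xi\ge\lambda_c(A).$$
In the same way, with probability tending to one, $A'$ determines a nonnegative unit vector $\zeta$ with
$$\|\zeta-u_2\|=o(1),\qquad\zeta^TA'\zeta\ge\lambda_c(A').$$
We have $\lambda_1(A')\ge\lambda_c(A)+\xi^TB\xi$ and $\lambda_1(A)\ge\lambda_c(A')-\zeta^TB\zeta$. Adding these gives
$$g(A)+g(A')\ge\xi^TB\xi-\zeta^TB\zeta. \tag{11}$$

Given such an $A$, the mean of $\xi^TB\xi$ is at least
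$$\frac h{1-p}\big(m\langle\xi,u_1\rangle^2-1-\|A\|\big)=(1-o(1))\sqrt p.$$
Its conditional variance is at most $2h/(1-p)=o(p)$.

Given such an $A'$, each of its edges inside $V_1$ belongs to $B$ with probability $h/(p+h)$. So the nonnegative variable $\zeta^TB\zeta$ has conditional mean at most
$$\frac hp\,\|A'\|\,\big\|\zeta|_{V_1}\big\|^2=o(\sqrt p).$$

By (11), $g(A)+g(A')\ge\sqrt p/2$ with probability tending to one. The total variation bound gives
$$2\,\mathbb P\big(g(A)\ge\sqrt p/4\big)+0.62\ge1-o(1).$$
So this probability is eventually at least $1/6$, and
$$\mathbb E\,g(A)\ge\frac{\sqrt p}{24}\ge\frac{1-o(1)}{24}\sqrt{L/n}.$$
Since $1/L=o(\sqrt{L/n})$ and $24\sqrt2<40$, (10) proves the first claim.

For the second claim, apply Lemma 5 to $t_i=L-i\gamma\sqrt{L/n}$ with $\gamma=1/(100c^{3/2})$. The resulting graph has gaps $(1+o(1))\gamma\sqrt{L/n}$. For large $n$ it lies within $\frac1{80}\sqrt{L/n}$ of $G_n$. Since $\operatorname{err}_c$ is $1$-Lipschitz for $d_{A_c}$, its error is at least $\frac1{80}\sqrt{L/n}>0$. $\square$
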